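# The Least Capacity of a Diffusion-Based Molecular Channel with I.I.D. Delays of Given Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsieh and Yeh modeled diffusion-based molecular communication as a random permutation, induced by first passage times, followed by a receiver channel. Their theory identifies several notions of capacity but does not say how large the common value is. We determine the best guarantee that follows from the mean first passage time alone. We assume that one molecule is released per unit time, that the first passage times are i.i.d., independent of the input and of mean at most $L$, and that the receiver sees only the order of arrival, through a memoryless channel of rank $r\ge2$. As $L\to\infty$, the infimum of the capacity over all first passage laws is
$$(1+o(1))\,\frac{r-1}{2\pi^2}\,\frac{\ln^2L}{L}\quad\text{nats per molecule.}$$
For receivers with positive transition probabilities, we also solve the problem within Brownian motion with drift. The worst Péclet number is asymptotic to $\ln L$, and the resulting capacity is asymptotically $\sqrt3\pi/2\approx2.72$ times the universal minimum.

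## I. Introduction

Molecules released one after another into a fluid can overtake each other. If information is carried by their types and the receiver has no clock, the medium acts on the message as a random permutation. Hsieh and Yeh [1] formulated this channel on doubly infinite sequences and connected it to the coding theorems of Gray and Ornstein [2]. They deliberately left the first passage law unspecified, since Brownian motion only approximates a real medium.

Two questions remain. First, *what rate is guaranteed when the law is unspecified?* An equality between capacities does not exclude that all of them are negligible. Second, *which medium is the worst, and how close to it is the Brownian example of [1]?* A natural normalization is the mean first passage time $L$, measured in inter-transmission times. It is also the average number of molecules in flight.

Earlier work suggests several different answers. Makur [3] and Tang and Polyanskiy [4] showed that a uniformly permuted block of $n$ symbols, observed through a positive matrix of rank $r$, carries about $\frac{r-1}2\ln n$ nats. This suggests the order $(\ln L)/L$. Chen and Sakai [5] proved that a well-mixed store of $L$ molecules, with a fixed number of types, has capacity of order $L^{-2/3}$. For receivers with a clock, Khanna and Sudan [6] showed that exponential delays allow an unbounded rate per unit time, and Farsad et al. [7] obtained polylogarithmic growth in the number of Brownian particles of finite lifetime. Each of these results fixes the medium. Giles and Hajek [8] studied worst-case delays in timing channels, with jammers that are not restricted to independent delays. Oya et al. [9] optimized a delay law as a filter, with an estimation error as the criterion.

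In this paper we take synchronous releases, i.i.d. first passage times that do not depend on the types, and a memoryless receiver of rank $r\ge2$. We prove that every law of mean at most $L$ has capacity at least $(1-o(1))\frac{r-1}{2\pi^2}\frac{\ln^2L}{L}$, and we construct laws showing that the constant cannot be improved. To our knowledge, neither the order nor the constant was known. For receivers with positive transition probabilities, we also show that Brownian motion with drift attains this order, and we find its least constant.

Section II defines the channel. Section III collects three analytic tools. Section IV proves the capacity theorems and discusses their assumptions. Section V concludes, and two proofs are given in the appendices.

## II. Preliminaries

### A. Channels

Let $A$ and $B$ be finite alphabets, and let $V(y|x)$ be a stochastic matrix from $A$ to $B$ of rank $r\ge2$. The noiseless receiver is the case where $V$ is the identity and $r=|A|$.

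Molecule $j\in\mathbb Z$ has type $x_j\in A$. It is released at time $j$ and arrives at time $j+D_j$. The $D_j\ge0$ are i.i.d., independent of the input, and have a law $F$ of mean at most $L$. Ties are broken by index. The molecule is detected as a letter $Z_j\sim V(\cdot|x_j)$, independently of everything else.

Let $Q(t)=\#\{j: j\le t<j+D_j\}$ be the number of molecules in flight. It is a sum of independent indicators, so
$$\operatorname{Var}Q(t)\le EQ(t)\le L+1.\tag{1}$$
The function $N(t)=\lfloor t\rfloor-Q(t)$ increases by one for each arrival. We number the arrivals in order, so that those occurring by time $t$ fill exactly the positions $k\le N(t)$. This defines a random permutation $s$ of $\mathbb Z$, from release indices to positions. The output is $Y_k=Z_{s^{-1}(k)}$. This is the synchronous channel of [1] with a memoryless receiver and an explicit choice of the infinite permutation.

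### B. Information-Theoretic and Coding-Theoretic Quantities

Let $C(F)$ be the supremum of $\lim_n\frac1nI(X_1^n;Y_1^n)$ over block stationary sources. For a stationary ergodic finite-alphabet channel with asymptotically decreasing input memory and anticipation (ADIMA), this quantity equals the block coding capacity [2].

These hypotheses hold here. The construction commutes with shifts. The channel is ADIMA because $s$ does not depend on the input, while $\min_{k\ge0}s^{-1}(k)$ and $\max_{k\le0}s^{-1}(k)$ are finite almost surely. For an ergodic source, $(X,Y)$ is a factor of the product of the source with an i.i.d. process, and is therefore ergodic.

Throughout,
$$\phi(\omega)=Ee^{-i\omega D},\qquad a=\tfrac12\ln L,$$
and $c$ denotes positive constants that depend only on $V$.

## III. The Sum Rule and the Poisson Approximation

### A. The Sum Rule

A nonnegative delay of small mean cannot attenuate many low frequencies. The following is a classical quantitative form of the Paley–Wiener condition [10].

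**Theorem 1 (Sum Rule).** *If $D\ge0$, then*
$$\frac1\pi\int_{\mathbb R}\frac{-\ln|\phi(\omega)|}{\omega^2}\,d\omega\le ED.$$

*Proof.* The function $Ee^{-zD}$ is bounded and analytic for $\operatorname{Re}z>0$, and continuous up to the boundary. Jensen's inequality and the Poisson inequality for such functions give, for $u>0$,
$$-u\,ED\le\ln Ee^{-uD}\le\frac1\pi\int\frac{u\ln|\phi(\omega)|}{u^2+\omega^2}\,d\omega.$$
Divide by $-u$, let $u\downarrow0$, and use monotone convergence. ∎

In particular, attenuating all frequencies $|\omega|\ge2$ by the factor $e^{-a}$ requires a mean of at least $a/\pi$. A probability density must also be nonnegative, but this turns out to cost nothing to first order.

**Theorem 2 (Extremal Delays).** *For each $\delta\in(0,1)$ there is a constant $\kappa_0$ such that, for all large $a$, some random variable $G\in[0,\kappa_0a]$ satisfies*
$$EG\le(1+2\delta)\frac a\pi,\qquad |Ee^{-i\omega G}|\le3e^{-a}\quad\text{for }|\omega|\ge2.$$

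*Proof.* See Appendix A. ∎

### B. The Poisson Approximation

Write $\Pi_\lambda$ for the law of the Poisson process of intensity $\lambda$.

**Theorem 3 (Poisson Approximation).** *Consider finitely many independent particles in the product of a bounded interval with $B$. Particle $j$ has a sub-probability density $p_j$ of mass at most $1-\epsilon$, where $0<\epsilon<1$, and is absent with the remaining probability. Let $P$ be the law of the resulting point process, and let $\lambda=\sum_jp_j$. Then*
$$\mathrm{KL}(P\,\|\,\Pi_\lambda)\le\frac{\ln(1/\epsilon)}{1-\epsilon}\int\max_jp_j.$$

*Proof.* See Appendix B. ∎

This is a Poisson counterpart of the eigenvalue bound of Han and Niles-Weed for permutation mixtures [11]. Our proof uses the Charlier–Parseval method of Zacharovas and Hwang [12].

## IV. The Least Capacity in Diffusion-Based Molecular Communication

### A. General Descriptions

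The following picture motivates the proofs but is not used in them. The transmitter varies the local proportions of the types, which gives $r-1$ real signals. The medium filters these signals by $\phi$. Both the counting noise and the error caused by the missing clock have relative size about $L^{-1/2}=e^{-a}$. The capacity should therefore be close to
$$\frac{r-1}{2\pi}\int\big(a+\ln|\phi(\omega)|\big)^+d\omega.$$
Under the sum rule, this expression is least for a low-pass filter with cutoff $2a/(\pi L)$ and stopband level $e^{-a}$.

A converse must overcome two difficulties. The arrivals are not Poisson, so they may reveal more than their intensity. Also, when $V$ has zero entries, the transmitter can lower the counting noise by making a letter rare.

### B. Spectral Bounds on Capacity

**Theorem 4 (Lower Bound).** *For each integer $1\le b\le L$ there is a block stationary source whose information rate, for every $F$ of mean at most $L$, is at least*
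$$\frac{r-1}{2\pi}\int_{-\pi/b}^{\pi/b}\ln^+\frac{b\,|\phi(\omega)|}{\sqrt L}\,d\omega-\frac cb.$$

*Proof.* (i) *The source.* The convex hull of the rows of $V$ has dimension $r-1$. Hence there are a map $\psi:B\to\mathbb R^{r-1}$ and input distributions $P_u$, affine in $u\in[-1,1]^{r-1}$, such that a type drawn from $P_u$ gives $E\psi(Z)=u$. Let the $U_k$ be i.i.d. and uniform on this cube. Given $U$, draw the inputs independently, with $X_j\sim P_{U_k}$ for $kb\le j<(k+1)b$. Until step (iv), $U_k$ and $\psi$ denote one fixed coordinate.

(ii) *Replacing the clock.* A receiver with a clock could compute
$$S(t)=\frac1b\sum_{N(t-b)<k\le N(t)}\psi(Y_k)=\frac1b\sum_j\psi(Z_j)\,1\{t-b<j+D_j\le t\}.$$
Given $U$, the terms of the last sum are independent, and the expectations of the indicators add up to $b$. Thus $S(t)$ has conditional variance at most $c/b$ and conditional mean
$$\sum_kU_k\chi(t-kb),\qquad \chi(t)=\frac1b\sum_{j=0}^{b-1}P(t-b<j+D\le t).$$
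Define $\bar S(t)$ by replacing $N(\cdot)$ with the deterministic function $\lfloor EN(\cdot)\rfloor$ in the first formula for $S(t)$. By (1), each endpoint of the sum moves by at most $L+2$ in mean square. Therefore
$$E\Big(\bar S(t)-\sum_kU_k\chi(t-kb)\Big)^2\le cL/b^2.\tag{2}$$
Let $T=Kb$ with $K$ odd. On $[0,T)$, the process $\bar S$ is a function of the outputs in positions between $-b-L-3$ and $T$. Call this output block $\mathbf Y$.

(iii) *Fourier coefficients.* Replace $(U_k)$ in (2) by the periodic extension of $U_0^{K-1}$. For $0\le t<T$, this changes the sum by at most
$$2\sum_{k<0}\chi(t-kb)\le2P(D>t-b),$$
which tends to zero as $t\to\infty$. So for large $K$, the mean square error averaged over $[0,T)$ is still at most $\sigma^2:=cL/b^2$, with a larger $c$.

For $|l|<K/2$, let $\omega_l=2\pi l/T$, and let $\hat U_l$ be the unitary discrete Fourier transform of $U_0^{K-1}$. Bessel's inequality gives
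$$\frac{\sqrt K}T\int_0^T\bar S(t)e^{-i\omega_lt}dt=\Gamma_l\hat U_l+\xi_l,\qquad\sum_lE|\xi_l|^2\le K\sigma^2,\tag{3}$$
where
$$\Gamma_l=\phi(\omega_l)\cdot\frac1b\sum_{j=0}^{b-1}e^{-i\omega_lj}\cdot\frac1b\int_0^be^{-i\omega_lt}dt.$$
Since $|\omega_l|\le\pi/b$, we have $|\Gamma_l|\ge(2/\pi)^2|\phi(\omega_l)|$.

(iv) *Entropy.* If $|\Gamma_l|\ge\sigma$, estimate $\hat U_l$ by dividing the statistic in (3) by $\Gamma_l$. Otherwise estimate it by $0$. In both cases the mean square error $e_l$ satisfies
$$e_l\le\frac{\sigma^2+E|\xi_l|^2}{\max(\sigma^2,|\Gamma_l|^2)}.$$
Apply the Gaussian maximum entropy bound in the real Fourier basis, and then use $\ln(1+x)\le x$ and (3). The differential entropy of $U_0^{K-1}$ given $\mathbf Y$ is at most
$$\sum_l\tfrac12\ln(2\pi e\,e_l)\le cK-\sum_l\ln^+(|\Gamma_l|/\sigma).$$
The unconditional entropy is $K\ln2$. Over the $r-1$ independent coordinates, unconditional entropies add and conditional entropies are subadditive. Hence
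$$I(X_0^{T-1};\mathbf Y)\ge I(U_0^{K-1};\mathbf Y)\ge(r-1)\sum_l\ln^+\frac{b\,|\phi(\omega_l)|}{\sqrt L}-cK.$$
Divide by $T$ and let $K\to\infty$. ∎

The converse applies to the following families of laws.

**Definition 1 (Regular Family).** Let $g\ge0$ be even and nondecreasing on $[0,\infty)$, with $g(w)\ge\ln|w|-c_0$ for some constant $c_0$. A family $(F_L)$ is *regular with profile $g$* if there is a constant $\kappa\ge1$ such that, for all large $L$, the delay is a sum $D=D'+D''$ of independent nonnegative variables satisfying:

- (R1) $ED\le L$, and $D$ has a density $f$ with $\|f\|_\infty=o(a/L)$.
- (R2) $D'$ has a density $f_1$ with $f_1(t)\le t^{-3}$ for $t\ge\kappa L$.
- (R3) $|Ee^{-iawD'/L}|\le3e^{-ag(w)}$ for all $w$.
- (R4) Either $D''$ is exponential with mean $\delta L$ for a fixed $\delta>0$, or $D''=0$ and all entries of $V$ are positive.

**Theorem 5 (Upper Bound).** *A regular family with profile $g$ satisfies*
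$$\limsup_{L\to\infty}\frac L{a^2}C(F_L)\le\frac{r-1}{2\pi}\int_{\mathbb R}(1-g(w))^+dw.$$

The proof is a divergence covering argument, as in [4] and [11]. It has five steps:

- (i) Replace the output by a process of arrival times.
- (ii) Label each input by a quantized description of its arrival intensity.
- (iii) Bound the entropy of the label in good and bad time windows.
- (iv) Show that bad windows are rare.
- (v) Show that the arrivals reveal little beyond the label.

*Proof.* Fix $\tau\ge\kappa$. We first let $n\to\infty$, then $L\to\infty$, and finally $\tau\to\infty$. Implied constants may depend on $V$, $\tau$ and the family, but not on $n$, $L$ or the input.

(i) Mark each molecule independently with probability $1/L$. Let $\Xi$ be the point process of pairs (arrival time, letter) of the unmarked molecules among $1,\dots,n$ that arrive by time $n$.

Call a position in $\{1,\dots,n\}$ exceptional if its molecule is marked, was released at a time $\le0$, or arrives after time $n$. The last two kinds number at most $Q(0)$ and $Q(n)$. So the expected number of exceptional positions is at most $n/L+2(L+1)$. The string that shows the letters in these positions, and blanks elsewhere, has entropy $O(na/L)$ once $n\ge L^2$.

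The other positions are filled, in order, by the last points of $\Xi$. Hence this string and $\Xi$ determine $Y_1^n$, and
$$I(X_1^n;Y_1^n)\le I(X_1^n;\Xi)+O(na/L).\tag{4}$$

(ii) For an input $x\in A^n$ and a letter $y\in B$, define the measure $u_y$ and the function $\lambda_y$ by
$$u_y=\sum_{j=1}^nV(y|x_j)\operatorname{Law}(j+D''),\qquad\lambda_y=f_1*u_y.$$
Then $\Xi$ has intensity $(1-1/L)\lambda_y(t)$. The $u_y$-mass of an interval is at most its length plus one, and the same holds for the integral of $\lambda_y$.

Cover $(0,n]$ by $\lceil n/(\tau L)\rceil$ consecutive windows $J$ of length $\tau L$. Let $J^+$ be $J$ extended to the left by $\kappa L$, so that it has length $T=(\tau+\kappa)L$. In each window put $M_y=u_y(J^+)/T\le2$, and let $m_y$ be the integer power of $e$ with
$$m_y\le\operatorname*{ess\,inf}_J\lambda_y+1/L<e\,m_y.$$
Since $1/(eL)<m_y\le3$, it takes $O(a)$ values. Call the window *good* if $M_y^2/m_y\le e^{\sqrt a}$ for all $y$, and *bad* otherwise. In every window, $M_y^2/m_y\le4eL$. The *header* of the window consists of the numbers $m_y$ and the good/bad flag.

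Let $\mathcal S\subset\mathbb R^B$ be the span of the differences of rows of $V$. It has dimension $r-1$. Among the functionals $v\mapsto v_y/\sqrt{m_y}$ on $\mathcal S$, choose $r-1$ whose determinant has the largest modulus. Their index set $B_0$ depends only on the header. By Cramer's rule, each of the other functionals is a combination of these with coefficients in $[-1,1]$. Thus
$$\sum_{y\in B}\frac{v_y^2}{m_y}\le r|B|\sum_{y\in B_0}\frac{v_y^2}{m_y}\qquad(v\in\mathcal S).\tag{5}$$

Let $\tilde\lambda_y$ be the convolution of $f_1$ with the $T$-periodic extension of $u_y|_{J^+}$. On $J$, only delays of at least $\kappa L$ distinguish it from $\lambda_y$. By (R2),
$$|\lambda_y-\tilde\lambda_y|\le3\sum_{k\ge0}(\kappa L+k)^{-3}\le1/L\quad\text{on }J.\tag{6}$$
Let $\gamma_{y,k}$ be the $k$th Fourier coefficient of $\tilde\lambda_y$, multiplied by $\sqrt{T/m_y}$. Put $w_k=2\pi k/((\tau+\kappa)a)$. By (R3), for large $L$,
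$$|\gamma_{y,k}|\le3\sqrt{TM_y^2/m_y}\;e^{-ag(w_k)}\le\rho_k:=\exp\big(a(\beta-g(w_k))+\sqrt a\big),$$
where $\beta=1$ in a good window and $\beta=2$ in a bad one.

The *body* of the window lists the real and imaginary parts of $\gamma_{y,k}$, rounded toward zero to integers, for $y\in B_0$ and $k\ge0$. The *label* $\Lambda(x)$ lists all headers and bodies.

(iii) The growth condition on $g$ gives $\rho_k\le(e^{c_0+3}/|w_k|)^a$. Consequently
$$\sum_{k\in\mathbb Z}\min(1,\rho_k)=O(a).\tag{7}$$
Given the header, there are at most $\prod_{k\in\mathbb Z}(1+2\rho_k)^{r-1}$ bodies. We have $\ln(1+2\rho)\le\ln^+\rho+2\min(1,\rho)$, and monotonicity of $g$ lets us compare the sum over $k$ with an integral. So the logarithm of the number of bodies is at most
$$(r-1)\frac{(\tau+\kappa)a^2}{2\pi}\int(\beta-g(w))^+dw+O(a^{3/2}).\tag{8}$$
The header costs a further $O(\ln a)$ nats.

(iv) We claim that for every input, and all sufficiently large $n$, the fraction of bad windows is $O(a^{-1/2})$.

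Suppose first that $D''$ is exponential. Then $u_y$ has a density $u_y(t)\le2$. The function $\ln(u_y(t)+1/L)$ lies in $[-\ln L,\ln3]$, jumps only upward, and decreases at rate at most $1/(\delta L)$. Its total variation on an interval of length $\ell$ is therefore at most $2\ell/(\delta L)+\ln(3L)$. No point belongs to more than two of the intervals $J^+$. Hence its oscillation $\Delta_y$ on $J^+$, averaged over the windows, is $O(1)$.

Since $P(D'\le\kappa L)\ge1/2$,
$$e\,m_y\ge\tfrac12\Big(\inf_{J^+}u_y+1/L\Big)\ge\tfrac12e^{-\Delta_y}M_y.$$
Thus $M_y^2/m_y\le e^{\Delta_y+3}$. A bad window has $\Delta_y>\sqrt a-3$ for some $y$, and Markov's inequality proves the claim.

Suppose instead that $D''=0$ and $V$ is positive. The periodic function $\sum_{j\in\mathbb Z}f(t-j)$ has Fourier coefficients $\phi(2\pi k)$, and (R3) gives $\sum_{k\ne0}|\phi(2\pi k)|\to0$. So this function is $1+o(1)$, uniformly almost everywhere. Together with (R2), this gives $\lambda_y\ge\frac12\min V$ almost everywhere on $[\kappa L,n]$. For large $L$, all windows except possibly the first and last are therefore good.

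In both cases the bad windows contribute $O(a^{3/2})$ nats per window on average. By (8),
$$\frac{H(\Lambda)}n\le\frac{\tau+\kappa}\tau\cdot\frac{(r-1)a^2}{2\pi L}\int(1-g)^++O\Big(\frac{a^{3/2}}L\Big).\tag{9}$$

(v) Choose one representative input for each label. Let $x'$ represent the label of $x$, and use primes for its intensities and coefficients. In each window,
$$|\gamma_{y,k}-\gamma'_{y,k}|^2\le8\min(1,\rho_k^2)\qquad(y\in B_0).$$
Parseval's identity, (6) and (7) give $\int_J(\lambda_y-\lambda'_y)^2/m_y=O(a)$ for $y\in B_0$. The vector $(\lambda_y(t)-\lambda'_y(t))_y$ lies in $\mathcal S$, so (5) yields
$$\sum_{y\in B}\int_J\frac{(\lambda_y-\lambda'_y)^2}{\lambda'_y+1/L}\,dt=O(a).\tag{10}$$

Let $P_x$ be the law of $\Xi$ given $x$. Put $\mu=(1-1/L)\lambda$ and $\mu'=(1-1/L)(\lambda'+1/L)$. The log-likelihood ratio of two Poisson laws is affine in the point configuration, and $P_x$ has intensity $\mu$. Hence
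$$\mathrm{KL}(P_x\|\Pi_{\mu'})=\mathrm{KL}(P_x\|\Pi_\mu)+\sum_y\int_0^n\Big(\mu_y\ln\frac{\mu_y}{\mu'_y}-\mu_y+\mu'_y\Big)dt.$$
By Theorem 3 with $\epsilon=1/L$ and (R1), the first term is at most $n|B|\,\|f\|_\infty\ln L=o(na^2/L)$. The integrand in the second term is at most
$$\frac{(\mu_y-\mu'_y)^2}{\mu'_y}\le\frac{2(\lambda_y-\lambda'_y)^2}{\lambda'_y+1/L}+\frac2L,$$
so that term is $O(na/L)$ by (10). Since $\mu'$ depends only on the label,
$$I(X_1^n;\Xi)\le H(\Lambda)+\max_x\mathrm{KL}(P_x\|\Pi_{\mu'})\le H(\Lambda)+o(na^2/L).$$
Combine this with (4) and (9), and take the limits in the stated order. ∎

### C. Channel Capacity

**Theorem 6 (The Least Capacity).** *Consider the channel of Section II with any receiver matrix $V$ of rank $r\ge2$.*

*a) For all large $L$ and every law $F$ on $[0,\infty)$ of mean at most $L$,*
$$C(F)\ge\frac{r-1}{2\pi^2}\frac{\ln^2L}L-c\,\frac{\ln^{3/2}L}L.$$
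*A single source, depending only on $L$ and $V$, attains this information rate for all such $F$.*

*b) The leading constant is optimal:*
$$\lim_{L\to\infty}\ \frac L{\ln^2L}\ \inf_{F:\,ED\le L}C(F)=\frac{r-1}{2\pi^2}.$$

*Proof.* a) Apply Theorem 4 with $b=\lfloor La^{-3/2}\rfloor$. Put
$$a'=\ln\frac b{\sqrt L}=a-O(\ln a),\qquad\Omega=\frac\pi b,\qquad W=\frac{2a'}{\pi L}<\Omega.$$
Let $q(\omega)=-\ln|\phi(\omega)|\ge0$. Since $(a'-q)^++q\ge a'$,
$$(a'-q(\omega))^++\frac{W^2}{\omega^2}q(\omega)\ge a'\min\Big(1,\frac{W^2}{\omega^2}\Big).$$
Integrate over $[-\Omega,\Omega]$ and use Theorem 1:
$$\int_{-\Omega}^\Omega(a'-q)^+\ge a'\Big(4W-\frac{2W^2}\Omega\Big)-\pi LW^2=\frac{4a^2}{\pi L}-O\Big(\frac{a^{3/2}}L\Big).$$
Multiplying by $(r-1)/(2\pi)$ and subtracting $c/b$ proves a).

b) Fix $\delta\in(0,1/5)$ and take $G$ from Theorem 2. Let
$$D'=(1-5\delta)\frac{\pi L}a\,G+\sum_{k=1}^{\lceil a\rceil}\Theta_k,$$
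where the $\Theta_k$ are uniform on $[0,2\delta L/a]$. Let $D''$ be exponential with mean $\delta L$. All these variables are independent.

For large $L$, the mean of $D=D'+D''$ is at most
$$\big[(1-5\delta)(1+2\delta)+\delta\lceil a\rceil/a+\delta\big]L\le L.$$
The density of $D$ is at most $1/(\delta L)$, and $D'<(\pi\kappa_0+1)L$. Thus (R1), (R2) and (R4) hold. At frequency $aw/L$, each $\Theta_k$ contributes a factor of modulus at most $\min(1,1/(\delta|w|))$. So (R3) holds with
$$g(w)=1\{|w|\ge w_0\}+\ln^+(\delta|w|),\qquad w_0=\frac2{\pi(1-5\delta)}.$$
Here $\int(1-g)^+\le2w_0$, and Theorem 5 gives
$$\limsup_{L\to\infty}\frac L{a^2}\inf_FC(F)\le\frac{2(r-1)}{\pi^2(1-5\delta)}.$$
Let $\delta\downarrow0$ and combine with a). ∎

We now turn to the example of [1], Brownian motion with drift $v>0$ and diffusion coefficient $\nu$ over a distance $d$. Its first passage law has mean $L=d/v$, and is determined by $L$ and the Péclet number $\mathrm{Pe}=vd/\nu$. Write $C_{\rm B}(L,\mathrm{Pe})$ for its capacity.

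**Theorem 7 (The Worst Brownian Medium).** *Suppose that $V$ has rank $r\ge2$ and positive entries. Let $L\to\infty$.*

*a) For each fixed $p>0$,*
$$C_{\rm B}(L,p\ln L)\sim(r-1)\frac{(1+2p)^{3/2}}{12\pi p}\,\frac{\ln^2L}L.$$

*b) We have*
$$\inf_{\mathrm{Pe}>0}C_{\rm B}(L,\mathrm{Pe})\sim(r-1)\frac{\sqrt3}{4\pi}\,\frac{\ln^2L}L,$$
*and every choice $\mathrm{Pe}(L)$ that attains this asymptotic value satisfies $\mathrm{Pe}(L)\sim\ln L$.*

*Proof.* With $\mathrm{Pe}=p\ln L=2pa$, the first passage density and its transform are
$$f(t)=\sqrt{\frac{paL}{2\pi t^3}}\exp\Big(-\frac{pa(t-L)^2}{2Lt}\Big),\qquad\phi(aw/L)=\exp\Big(pa\big(1-\sqrt{1+2iw/p}\big)\Big).$$
Thus $|\phi(aw/L)|=e^{-ag_p(w)}$, where $g_p(w)=p(\operatorname{Re}\sqrt{1+2iw/p}-1)$. On $[0,\infty)$ this function is increasing, grows like $\sqrt{pw}$, and has inverse
$$w_p(\xi)=(1+\xi/p)\sqrt{\xi^2+2p\xi}.$$
It follows that
$$\frac12\int(1-g_p)^+=\int_0^1w_p(\xi)\,d\xi=\frac{(1+2p)^{3/2}}{3p}=:R(p).$$

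For fixed $p$, the family is regular with $D''=0$. Indeed, Fourier inversion and dominated convergence give $\|f\|_\infty\le\frac a{2\pi L}\int e^{-ag_p}=o(a/L)$. For $t\ge\kappa L$ and a large constant $\kappa=\kappa(p)$, we also have $f(t)\le e^{-pa(t/L-2)/2}\le t^{-3}$. Theorem 5 therefore gives $\limsup LC_{\rm B}/a^2\le(r-1)R(p)/\pi$.

In the other direction, use Theorem 4 with $b$ and $a'$ as in the proof of Theorem 6. Uniformly in $p$,
$$\frac L{a^2}C_{\rm B}\ge\frac{r-1}\pi\int_0^{a'/a}\min\big(\pi\sqrt a,\,w_p(\xi)\big)\,d\xi-o(1).$$
Suppose that $p=p(L)\to p_*\in[0,\infty]$ along a sequence. By Fatou's lemma, the lower limit of the right side is at least $(r-1)R(p_*)/\pi$. Here $R(0)=R(\infty)=\infty$, because $w_p(\xi)\to\infty$ for each $\xi>0$ at both ends. Taking $p$ constant proves a).

The function $R$ has its unique minimum $\sqrt3$ at $p=1$. Compactness of $[0,\infty]$ now proves b). ∎

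### D. Remarks on Theorems 6 and 7

- *Physical units.* Suppose that molecules are released at rate $\varrho$ and have mean transit time $t_0$. Then $L=\varrho t_0$, and the guaranteed rate is asymptotically $(r-1)\ln^2(\varrho t_0)/(2\pi^2t_0)$ nats per unit time. The results are asymptotic, and we make no claim about their accuracy at moderate $L$.

- *Why identically distributed delays?* For integer $L$, divide the releases into blocks of length $L$. Let the molecules of each block arrive independently and uniformly in the unit interval after the block's last release. These delays are independent and at most $L$. Only the composition of each block survives, so the rate is at most $(|A|-1)\ln(L+1)/L$. The second logarithm in Theorem 6 therefore depends on the medium being invariant in time.

- *More diffusion can help.* Fix a large transit time $L$ and a positive receiver. By Theorem 7a), raising the diffusion coefficient so that the Péclet number falls from $\ln L$ to $p\ln L$, for a fixed $p<1$, increases the capacity.

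- *What is not covered?* The framework of [1] also allows receivers with memory, random inter-transmission times, and permutations that depend on the input. We do not treat these cases. The upper bound in Theorem 7 uses positivity of $V$, whereas Theorem 6 does not need it.

## V. Conclusions

For the synchronous molecular permutation channel with i.i.d. input-independent delays of mean at most $L$ and a memoryless receiver of rank $r\ge2$, the least capacity is asymptotic to $(r-1)\ln^2L/(2\pi^2L)$. In this setting, the coding theorem of [1] can be supplemented by this explicit rate, and by no asymptotically larger rate that depends only on the mean and the receiver. For positive receivers, Brownian motion with drift comes within the asymptotic factor $\sqrt3\pi/2$ of the worst medium.

## Appendix A: Extremal Delays

We prove Theorem 2. Put
$$\alpha=\frac{(1+\delta)a}{2\pi},\qquad\theta=\frac\pi2\cdot\frac{1+\delta/2}{1+\delta},\qquad l=\lceil\epsilon a\rceil,$$
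where $\epsilon\in(0,1)$ is fixed so that $4\epsilon\ln(1/\cos\theta)\le\delta/4$. Define
$$H(x)=(1-x^2)^l\Big(\frac{1-x}{1+x}\Big)^{i\alpha},\qquad h(t)=\int_{-1}^1H(x)e^{itx}dx,\qquad q(t)=\frac{|h(t)|^2}{\|h\|_2^2}.$$
Up to a constant and a power of $t$, the function $h$ is the regular Coulomb wave function [13, Ch. 14]. We derive the properties we need directly.

The probability density $q$ has a Fourier transform that vanishes for $|\omega|\ge2$. By Plancherel's theorem,
$$\|h\|_2^2=2\pi\int_{-1}^1(1-x^2)^{2l}dx\ge\frac{4\pi}{2l+1}.$$

*The mean.* We have $iH'/H=(2\alpha-2ilx)/(1-x^2)$. Plancherel's theorem again gives
$$\int t\,q(t)\,dt=\frac{\int iH'\bar H}{\int|H|^2}=2\alpha\,\frac{\int_{-1}^1(1-x^2)^{2l-1}dx}{\int_{-1}^1(1-x^2)^{2l}dx}=2\alpha\Big(1+\frac1{4l}\Big).\tag{11}$$

*The negative half-line.* Substituting $x=\tanh z$ gives
$$h(t)=\int_{\mathbb R}e^{it\tanh z-2i\alpha z}(\cosh z)^{-2l-2}dz.$$
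The integrand is analytic for $|\operatorname{Im}z|<\pi/2$ and decays as $\operatorname{Re}z\to\pm\infty$. We may therefore move the contour to $z=u-i\theta$, $u\in\mathbb R$. On this line,
$$|e^{-2i\alpha z}|=e^{-2\alpha\theta},\qquad\operatorname{Im}\tanh z=-\frac{\sin2\theta}{2|\cosh z|^2},\qquad|\cosh z|\ge\cos\theta\cosh u.$$
The norm of $t\mapsto e^{it\tanh z}$ in $L^2(-\infty,0)$ is thus $|\cosh z|/\sqrt{\sin2\theta}$. Minkowski's integral inequality gives
$$\int_{-\infty}^0|h|^2\le\frac{\pi^2e^{-4\alpha\theta}}{\sin2\theta\,(\cos\theta)^{4l+2}}=O\big(e^{-(1+\delta/4)a}\big).$$
Hence $\int_{-\infty}^0q\le e^{-a}$ for large $a$.

*The tails.* Let $-1<x<1$. On the disc $|z-x|<1-|x|$, we have $\operatorname{Re}\frac{1-z}{1+z}>0$ and $|1-z^2|\le4(1-|x|)$. Cauchy's estimate gives
$$|H^{(j)}(x)|\le j!\,4^le^{\pi\alpha/2}(1-|x|)^{l-j}.$$
We can therefore integrate by parts $l$ times without boundary terms, obtaining
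$$|h(t)|\le2\,l!\,4^le^{\pi\alpha/2}|t|^{-l}\le(c_1a/|t|)^l,$$
where $c_1$ depends only on $\delta$ and $\epsilon$. With $\kappa_0=c_1e^{1/\epsilon}$, it follows that $\int_{|t|>\kappa_0a}(1+|t|)q(t)\,dt\le e^{-a}$ for large $a$.

*Truncation.* Let $G$ have the density $q$ conditioned on $[0,\kappa_0a]$. The discarded mass is at most $2e^{-a}$. So for $|\omega|\ge2$,
$$|Ee^{-i\omega G}|\le\frac{2e^{-a}}{1-2e^{-a}}\le3e^{-a}.$$
Also $\int_{t<0}|t|\,q(t)\,dt\le(\kappa_0a+1)e^{-a}$. Together with (11), this gives $EG\le(1+\delta+o(1))a/\pi$. ∎

## Appendix B: Poisson Approximation

We prove Theorem 3. Relative entropy is the limit of the relative entropies of the cell counts along refining finite partitions that generate the Borel sets. Merging points into cells does not increase $\int\max_jp_j$. So it suffices to treat a finite space, whose points $s$ all have $\lambda_s>0$.

Let $N=(N_s)$ be the vector of counts. Define the Charlier polynomials $\mathsf C_k$, for multi-indices $k$, by
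$$\prod_s(1+z_s)^{N_s}e^{-\lambda_sz_s}=\sum_k\mathsf C_k(N)\frac{z^k}{k!}.$$
They form a complete orthogonal system in $L^2(\Pi_\lambda)$, with squared norms $k!\lambda^k$. Under $P$, the left side has expectation
$$\Psi(z)=\prod_j(1+\zeta_j)e^{-\zeta_j},\qquad\zeta_j=\sum_sp_j(s)z_s.$$

Take the $z_s$ to be independent circular complex Gaussian variables with $E|z_s|^2=1/\lambda_s$. The monomials $z^k$ are then orthogonal, with $E|z^k|^2=k!/\lambda^k$. Since $P$ has finite support, Parseval's identity applies and gives
$$1+\chi^2(P\|\Pi_\lambda)=\sum_k\frac{(E_P\mathsf C_k)^2}{k!\lambda^k}=E|\Psi(z)|^2.$$
We have $|1+\zeta|^2=1+2\operatorname{Re}\zeta+|\zeta|^2\le e^{2\operatorname{Re}\zeta+|\zeta|^2}$. Therefore $|\Psi(z)|^2\le\exp\sum_j|\zeta_j|^2$.

The Gaussian vector $(\zeta_j)$ has covariance matrix $\Sigma_{jj'}=\sum_sp_j(s)p_{j'}(s)/\lambda_s$. Its entries are nonnegative, and its $j$th row sum is $\sum_sp_j(s)\le1-\epsilon$. So its eigenvalues $\sigma_j$ lie in $[0,1-\epsilon]$, and $E\exp\sum_j|\zeta_j|^2=\prod_j(1-\sigma_j)^{-1}$. Convexity of $-\ln(1-\sigma)$ now gives
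$$\mathrm{KL}(P\|\Pi_\lambda)\le\ln(1+\chi^2)\le-\sum_j\ln(1-\sigma_j)\le\frac{\ln(1/\epsilon)}{1-\epsilon}\operatorname{tr}\Sigma.$$
Finally, $\operatorname{tr}\Sigma=\sum_s\sum_jp_j(s)^2/\lambda_s\le\sum_s\max_jp_j(s)$. ∎
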